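# The Worst-Case Price of Continuous Conditioning: Tight Bounds for Vicinal Training with Black-Box Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much more data a generative model needs when it is conditioned on a continuous label, so that no label is observed twice. We start from an arbitrary class of distributions and an arbitrary learner that reaches total variation error $\varepsilon$ on this class from $m$ i.i.d. images. We assume that every conditional distribution lies in the class, that the label density is bounded above and below, and that the conditional density is Lipschitz in the label with an integrable envelope. The last condition is the one introduced for the *continuous conditional GAN* (CcGAN). Two questions arise: (Q1) how many labeled images are needed for error $4\varepsilon$ at a given label; and (Q2) is training on a vicinity of the label the best way to use the learner? For large $m$, we answer both in the worst case, up to constant factors. For scalar labels and fixed accuracy and envelope, the best method that calls the learner at most $q$ times needs

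$$\Theta\left(\frac{m^2}{\log(2q)}+\frac{m^{3/2}}{\sqrt{\log m}}\right)$$

images. A soft vicinity with polynomially decaying weights, combined with restarts and a selection step, attains this bound for every $q$. The second term is necessary even if the class is known and computation is unlimited. We also determine the dependence on the label dimension, the accuracy and the envelope. If one-way functions exist, no polynomial-time method lowers the worst-case exponent $2$, even when it knows the learner's code.

## 1 Introduction

A class-conditional generative model can be trained one class at a time. If the underlying learner needs $m$ images, then $m$ images per class suffice, whatever the learner is. This argument fails for continuous labels such as angles or ages, because each label appears at most once.

Ding et al. [1] addressed this difficulty with CcGAN. Following vicinal risk minimization [2], CcGAN trains at a label $y$ on images whose labels lie in a hard or soft vicinity of $y$. Its analysis assumes

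$$|p(x|y)-p(x|y')|\le g(x)\,|y-y'|,\qquad \int g(x)\,dx\le M,$$

and concerns the loss of the discriminator. Two questions about the generated distribution remain.

**(Q1)** Suppose that each conditional distribution could be learned from $m$ i.i.d. images. How many images with continuous labels are needed to learn it?

**(Q2)** A vicinal sample comes from a mixture of conditional distributions. This mixture need not belong to the learner's class, so the learner's guarantee need not apply. How wide can the vicinity be, and can another method do better?

For scalar labels, a coupling argument gives a first answer. In a vicinity of width $c/(Mm)$, a sample of size $m$ is hard to distinguish from an i.i.d. sample at one label. Filling this vicinity takes $O(Mm^2)$ images. We show that this cost is optimal if the learner is run once, and we determine how far it falls with more runs.

Most theory for conditional estimation fixes a particular model. Rates are known under smoothness assumptions [3], [4], [5], [6], in terms of the entropy of the conditional class [7], and for densities that drift in time [8]. A bias–variance analysis of vicinal risks appears in [9]. These results do not start from an arbitrary learner.

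The closest work is by Ben-David et al. [10]. They show that learnable classes remain learnable under additive contamination, by running the learner on subsets of the data, but not under subtractive contamination. Their counterexample stores the identity of a distribution in a component of small mass. We use both ideas. Enumerating subsets and then selecting is also the basis of distribution compression [11], and a recent reduction [12] makes arbitrary learners private. To our knowledge, the sample cost of continuous conditioning for arbitrary learners has not been determined before. Our contributions are as follows.

- In Section 2, we propose vicinal training with restarts and polynomially decaying weights.
- In Section 3, we prove that it is worst-case optimal for every number of calls and every label dimension $d$. For fixed $M$ and $\varepsilon$, one call costs $\Theta(m^{d+1})$ images. Unlimited calls cost $\Theta(m(m/\log m)^{d/(d+1)})$, which is subquadratic for every fixed $d$.
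- In Section 4, we show that the envelope $g$ is needed for this improvement. We also find the cost with unlimited calls at every Hölder smoothness, and we prove a polynomial-time lower bound assuming one-way functions.

All proofs are in the Supplementary Material.

## 2 From Unconditional to Continuous Conditional Learning

### 2.1 The Price of Conditioning

Images lie in a standard Borel space $\mathcal X$ with a $\sigma$-finite reference measure $dx$. Labels lie in $[0,1]^d$, with the sup norm $|\cdot|$. The image distribution at label $y$ is $P_y$, with density $p(x|y)$. We write TV for total variation distance.

**Definition 1 (Learner).** An *$(m,\varepsilon)$-learner* for a class $\mathcal P$ is a possibly randomized map $A$ from $m$ images to a distribution. For every $P\in\mathcal P$, given $m$ i.i.d. images from $P$, its output is within TV distance $\varepsilon$ of $P$ with probability at least $9/10$.

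We observe $n$ i.i.d. image-label pairs and make three assumptions.

**(A1)** Every $P_y$ belongs to a class $\mathcal P$ that has an $(m,\varepsilon)$-learner $A$.

**(A2)** For all $x,y,y'$, we have $|p(x|y)-p(x|y')|\le g(x)|y-y'|$, where $\int g\le M$.

**(A3)** The labels have a density $f$ with $1/b\le f\le b$.

Condition (A2) is assumption (A2) of [1]. Neither $f$ nor $g$ is known.

**Definition 2 (Price of conditioning).** A *$q$-call method* receives $\mathcal X$, the parameters $m,\varepsilon,M,b$, the data, and a target label $y_0$. It may call $A$ adaptively, at most $q$ times, on any $m$-tuples of images. Each call reveals the entire output distribution. The method has unlimited computation but no other access to $A$ or $\mathcal P$.

The method *succeeds* if its output is within TV distance $4\varepsilon$ of $P_{y_0}$ with probability at least $2/3$. Let $n^*(q)$ be the least $n$ for which some $q$-call method succeeds on every instance satisfying (A1)–(A3). We allow $q=\infty$.

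Throughout,

$$0<\varepsilon\le 1/256,\qquad M\ge1,\qquad m\ge\max\{m_0,\varepsilon^{-3}\}.$$

Unless stated otherwise, $m_0$ and all constants $c,C$ depend only on $d$ and $b$. We write $\asymp$ for equality up to such constants, and put

$$t_*=(\varepsilon m)^{d/(d+1)}(\log m)^{1/(d+1)},\qquad t=\min\{\log(2q),\,t_*\}.$$

### 2.2 Soft Vicinal Training with Restarts

Set $q'=\min\{q,\lceil e^{t_*}\rceil\}$, so that $t\le\log(2q')\le3t$. The vicinity width is

$$\kappa=\frac{c_1\log(2q')}{Mm}.$$

The constants $c_1$ and $C_1$ are fixed in the proof.

**Algorithm 1.**

1. Choose a cube $V\subset[0,1]^d$ of side $L=\varepsilon/(4M)$ that contains $y_0$. Split the data into two halves.
2. Draw a Poisson number with mean $C_1m\kappa^{-d}$, and take that many pairs from the first half. Let $D$ consist of those with labels in $V$.
3. Repeat the following $q'$ times. Draw $u$ uniformly from $V$. Keep each $(x,y)\in D$ independently with probability
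$$\tfrac12\left(1+|y-u|/\kappa\right)^{-(d+2)}.$$
If at least $m$ images are kept, run $A$ on $m$ of them, drawn at random without replacement.
4. Select one output by the minimum-distance rule of Yatracos [13, Ch. 6]. Use the images in the second half whose labels lie in $V$.

If a step cannot be carried out, the algorithm returns an arbitrary distribution.

**Remark 1 (The weights).** The soft vicinity in [1] has Gaussian weights. Our proof uses polynomial tails. An image needed by the learner may be available only at distance $\rho\kappa$ from $u$, and it is then kept with probability polynomial in $1/\rho$. Restarts can make up for this loss.

## 3 Sample Complexity of Continuous Conditioning

The upper bound rests on two lemmas. The first says that the images missing from an i.i.d. sample at a random label can be added to the data almost undetectably. It uses the second-moment method for mixtures [14].

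Write $\mathrm{Poi}(\Lambda)$ for the law of a Poisson process with intensity $\Lambda$. Write $\mathbb E_u$ for the average over a uniform $u\in V$.

**Lemma 1 (Adding the missing images).** Let $\Lambda(x,z)$ be an integrable intensity on $\mathcal X\times V$, and let $S(x)=\int\Lambda(x,z)\,dz$. Let $T_u(x)\ge0$ be integrable in $x$, vanish where $S=0$, and satisfy $\mathbb E_uT_u\le\omega S$. Define

$$\Lambda_u=\max\{1,T_u/S\}\,\Lambda,\qquad \Xi_u=\int\frac{T_u^2}{S}\,\mathbf 1\{T_u>S\}\,dx .$$

If $\omega$ is below an absolute constant and $\mathbb E_u\Xi_u\le\frac1{200}\log(1/\omega)$, then

$$\mathrm{TV}\big(\mathbb E_u\mathrm{Poi}(\Lambda_u),\,\mathrm{Poi}(\Lambda)\big)\le1/50 .$$

The second lemma converts a Kullback–Leibler (KL) bound into a number of restarts. It is related to the sample size needed in importance sampling [15].

**Lemma 2 (Restarts).** Let $\mathbf P$ and $\mathbf Q$ be laws of a pair $(D,Z)$, and call some pairs *good*. Suppose that

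$$\mathbf Q(\text{good})\ge0.89,\qquad \mathrm{TV}(\mathbf P_D,\mathbf Q_D)\le\tfrac1{50},\qquad \mathrm{KL}(\mathbf Q\|\mathbf P)\le\tfrac1{200}\log(2q).$$

Draw $D\sim\mathbf P_D$, and then draw $Z_1,\dots,Z_q$ independently from $\mathbf P(\cdot|D)$. With probability at least $0.7$, some $(D,Z_i)$ is good.

**Theorem 1 (Upper bound).** Under (A1)–(A3), Algorithm 1 makes at most $q$ calls and succeeds whenever $n\ge Cm(Mm/t)^d$.

**Theorem 2 (Lower bounds).** The following statements hold even for uniform labels and finite image spaces.

(i) There is a class with an $(m,\varepsilon)$-learner on which no estimator succeeds for all families satisfying (A2) if $n\le cm(Mm/t_*)^d$. The estimator may know the class and the learner.

(ii) If $\log(2q)\le t_*$, no $q$-call method succeeds on all instances if $n\le cm(Mm/\log(2q))^d$.

**Corollary 1 (The price of conditioning).** For every $1\le q\le\infty$,

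$$\boxed{\;n^*(q)\asymp m\left(\frac{Mm}{\log(2q)}\right)^{d}+m\left(\frac M\varepsilon\right)^{d}\left(\frac{\varepsilon m}{\log m}\right)^{d/(d+1)}.\;}$$

**Remark 2 (Reading Corollary 1).** For scalar labels and fixed $M$ and $\varepsilon$, the main regimes are as follows.

| Calls to the learner | Vicinity width $\kappa$ | Images necessary and sufficient |
|---|---|---|
| $1$ | $1/m$ | $m^2$ |
| $m^{\Theta(1)}$ | $(\log m)/m$ | $m^2/\log m$ |
| $\exp(m^a)$, $0<a\le1/2$ | $m^{a-1}$ | $m^{2-a}$ |
| $\exp(\sqrt{m\log m})$ or more | $\sqrt{(\log m)/m}$ | $m^{3/2}/\sqrt{\log m}$ |

The last row answers (Q1). The whole table answers (Q2): in the worst case, no method with the same number of calls improves on Algorithm 1 by more than a constant factor.

**Remark 3 (All labels at once).** The output of Algorithm 1 is accurate at every label in $V$. Cover $[0,1]^d$ by $\lceil1/L\rceil^d$ such cubes. In each cube, repeat Steps 2–3 on $O(\log(M/(\varepsilon\delta)))$ independent batches and select once among all outputs. A union bound gives error $4\varepsilon$ at all labels with probability $1-\delta$. The sample size grows by the number of batches.

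**Remark 4 (Scope).** The lower bounds concern specially constructed classes. If a learner also tolerates an $\varepsilon$ misspecification in TV, training it on $V$ gives error $O(\varepsilon)$ from $O(m(M/\varepsilon)^d)$ images. Theorem 1 needs no such robustness.

The budget $q$ counts calls only. Step 4 compares the densities of the outputs, which may be expensive for an implicit generator. It is unnecessary when $q=1$.

## 4 Other Smoothness Conditions and Polynomial Time

Condition (A2) implies $\|P_y-P_{y'}\|_1\le M|y-y'|$. This weaker condition does not permit the improvement in the last row of the table.

**Theorem 3 (The envelope is needed).** If (A2) is replaced by $\|P_y-P_{y'}\|_1\le M|y-y'|$, then Theorem 2(i) holds for all $n\le cm(Mm/\log m)^d$.

Greater smoothness under an envelope lowers the price. For $\beta>0$, let $\|\cdot\|_{C^\beta}$ be the maximum of the sup norms of the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorms, of exponent $\beta-\lceil\beta\rceil+1$, of the highest of them.

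**Theorem 4 (Every smoothness).** Fix $\beta>0$, $M\ge2$ and $\varepsilon$. Replace (A2) by $\|p(x|\cdot)\|_{C^\beta}\le g(x)$ with $\int g\le M$. For all sufficiently large $m$,

$$n^*(\infty)\asymp m\left(\frac m{\log m}\right)^{d/(\beta+d)}.$$

Here the constants also depend on $\beta,M,\varepsilon$. The lower bound holds even if the class is known.

Theorem 2(ii) hides the learner from the method. The next result removes this restriction under a standard cryptographic assumption. Algorithms now read labels to polynomial precision and output sampling circuits.

**Theorem 5 (Polynomial time).** Suppose that one-way functions exist. Fix $d$ and rational numbers $M\ge1$, $0<\varepsilon\le1/256$ and $0<\gamma<1$. There are classes $\mathcal P_m$ on strings of polynomial length such that:

(i) for all large $m$, they have a uniform polynomial-time $(m,\varepsilon)$-learner;

(ii) no polynomial-time algorithm succeeds from $m^{d+1-\gamma}$ uniformly labeled images, for all large $m$ and all families in $\mathcal P_m$ satisfying (A2).

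The algorithm in (ii) may depend on the classes and the learner.

## 5 Conclusion

Under the Lipschitz envelope condition of CcGAN, we determined the worst-case number of images needed to condition an arbitrary learner on a continuous label. Soft vicinal training with restarts is optimal for every number of calls. For scalar labels, the statistical exponent is $3/2$. Assuming one-way functions, the polynomial-time exponent cannot be reduced below $2$.

Our results concern total variation and assume that the class contains the conditional distributions. We have not determined whether hard or Gaussian vicinities attain the full tradeoff, or what the tradeoff is for finite $q$ and $\beta\ne1$.

## References

[1] X. Ding, Y. Wang, Z. Xu, W. J. Welch, and Z. J. Wang, "Continuous conditional generative adversarial networks: Novel empirical losses and label input mechanisms," *IEEE TPAMI*, 2023. arXiv:2011.07466.

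[2] O. Chapelle, J. Weston, L. Bottou, and V. Vapnik, "Vicinal risk minimization," *NIPS*, 2000.

[3] M. Li, M. Neykov, and S. Balakrishnan, "Minimax optimal conditional density estimation under total variation smoothness," *Electron. J. Stat.*, 2022.

[4] R. Tang and Y. Yang, "Minimax optimal rates for regression on manifolds and distributions," arXiv:2506.07504.

[5] C. Bénézet, Z. Cheng, and S. Jaimungal, "Learning conditional distributions on continuous spaces," arXiv:2406.09375.

[6] S. Park, K.-S. Moon, and H. Kim, "Minimax rates for conditional generative learning under Wasserstein loss," arXiv:2610.35490.

[7] B. Bilodeau, D. J. Foster, and D. M. Roy, "Minimax rates for conditional density estimation via empirical entropy," *Ann. Statist.*, 2023.

[8] A. Mazzetto and E. Upfal, "Nonparametric density estimation under distribution drift," *ICML*, 2023.

[9] X. Ding et al., "Vicinal latent diffusion with covariance-aware distillation for efficient continuous conditional image generation," arXiv:2610.39277.

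[10] S. Ben-David, A. Bie, G. Kamath, and T. Lechner, "Distribution learnability and robustness," *NeurIPS*, 2023.

[11] H. Ashtiani et al., "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM*, 2020.

[12] M. Afzali et al., "Actually, all learnable distribution classes are privately learnable," arXiv:2610.28878.

[13] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*. Springer, 2001.

[14] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[15] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, 2018.

[16] R.-D. Reiss, *A Course on Point Processes*. Springer, 1993.

[17] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[18] O. Goldreich, S. Goldwasser, and S. Micali, "How to construct random functions," *J. ACM*, 1986.

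[19] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, "A pseudorandom generator from any one-way function," *SIAM J. Comput.*, 1999.

[20] M. Kearns et al., "On the learnability of discrete distributions," *STOC*, 1994.

# Supplementary Material

## S.1 Standard Facts

**(F1) Selection** [13, Ch. 6, with Hoeffding's inequality]. Given $q$ distributions $F_i$ and $C\varepsilon^{-2}\log(2q/\delta)$ i.i.d. samples from any $P$, the minimum-distance rule selects $\widehat F$ with

$$\mathrm{TV}(\widehat F,P)\le3\min_i\mathrm{TV}(F_i,P)+\varepsilon/2$$

with probability at least $1-\delta$.

**(F2) Poisson processes** [16]. Put $\varphi(v,w)=v\log(v/w)-v+w$. Then

$$\mathrm{KL}(\mathrm{Poi}(\Lambda')\|\mathrm{Poi}(\Lambda))=\int\varphi(\Lambda',\Lambda).$$

Under $\mathrm{Poi}(\Lambda)$, the product of the likelihood ratios of $\mathrm{Poi}((1+\alpha)\Lambda)$ and $\mathrm{Poi}((1+\alpha')\Lambda)$ has expectation $\exp(\int\alpha\alpha'\Lambda)$. We also use the elementary bounds

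$$\frac{(v-w)^2}{2\max\{v,w\}}\le\varphi(v,w)\le\frac{(v-w)^2}{w}.\tag{S.1}$$

**(F3) Chernoff bounds.** Let $Z$ be Poisson or a sum of independent $[0,1]$-valued variables, with mean $\mu$. Then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$ and $\Pr(Z\ge x)\le(e\mu/x)^x$. The last bound is at most $2^{-x}$ if $x\ge6\mu$.

## S.2 Proofs of the Lemmas

**Proof of Lemma 1.** Put $H=\frac12\log(1/\omega)$ and $\mathcal U=\{u:\Xi_u\le H\}$. By Markov's inequality, $\mathcal U$ has probability at least $0.99$. Conditioning the mixture on $\mathcal U$ therefore changes it by at most $0.01$ in TV. Let

$$W(u,u')=\int\frac{(T_u-S)_+(T_{u'}-S)_+}{S}\,dx .$$

By Cauchy–Schwarz, $0\le W\le H$ on $\mathcal U^2$. Since $\mathbb E_{u'}T_{u'}\le\omega S$,

$$\mathbb E_{u,u'}W\le\omega\,\mathbb E_u\int(T_u-S)_+\,dx\le\omega\,\mathbb E_u\Xi_u\le\omega H .$$

By (F2), the $\chi^2$ divergence of the conditioned mixture from $\mathrm{Poi}(\Lambda)$ is

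$$\mathbb E\big[e^W-1\mid u,u'\in\mathcal U\big]\le 2e^H\,\mathbb E W\le\sqrt\omega\,\log(1/\omega).$$

For small $\omega$ this is at most $4\cdot10^{-4}$. The inequality $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ finishes the proof. ∎

**Proof of Lemma 2.** Put $\tau=\frac1{200}\log(2q)$. If $q<800$, Pinsker's inequality gives $\mathbf P(\text{good})\ge0.89-\sqrt{\tau/2}>0.7$.

Suppose that $q\ge800$. Let $v(D)$ and $w(D)$ be the conditional probabilities of a good pair under $\mathbf Q$ and $\mathbf P$. Let $k(D)$ be the conditional KL divergence. The chain rule gives $\mathbb E_{\mathbf Q}k\le\tau$. By Markov's inequality, $v\ge1/2$ and $k\le50\tau$ hold together with $\mathbf Q$-probability at least $1-0.22-0.02=0.76$.

Data processing gives $k\ge v\log(1/w)-\log2$. On the event above, therefore,

$$w\ge\tfrac14e^{-100\tau}=\tfrac14(2q)^{-1/2},$$

and so $qw\ge5$. Hence $\mathbf P(qw\ge5)\ge0.74$. The required probability is at least $0.74(1-e^{-5})>0.7$. ∎

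## S.3 Proof of Theorem 1

We choose $C_1$ first, then $c_1\le1/12$ small, and then $m_0$ large. Take $n\ge4C_1m\kappa^{-d}$. With probability at least $0.99$, the first half has enough pairs for Step 2. We analyze the Poisson experiment and account for this failure at the end.

**1) Rescaling.** Rescale $V$ to the unit cube. Put $h=\kappa/L$ and $G=Lg$. Then $p(x|\cdot)$ is $G(x)$-Lipschitz and $\int G\le\varepsilon/4$. Using $\varepsilon m\ge m^{2/3}$, we have

$$\varepsilon mh=4c_1\log(2q'),\qquad \varepsilon mh^{d+1}\le(12c_1)^{d+1}\log m,\qquad h\le m^{-1/(2d+2)}.\tag{S.2}$$

The set $D$ is a Poisson process with intensity

$$\Lambda(x,z)=Nf(z)p(x|z),\qquad N=C_1mh^{-d}.$$

Here $f$ is the original label density written in the new coordinate. Let $S(x)=\int\Lambda\,dz$. We discard the images with $S(x)=0$, since for them $p(x|\cdot)$ vanishes on $V$.

Let $\theta_u(z)=\frac12(1+|z-u|/h)^{-(d+2)}$. Uniformly in $u$,

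$$\int\theta_u\,dz\asymp h^d,\qquad\int\theta_u(z)|z-u|\,dz\le Ch^{d+1}.$$

Choose $C_1$ so that $a_u=N\int\theta_uf\,dz$ lies in $[2m,Cm]$. Define

$$\Gamma_u=\theta_u\Lambda,\qquad B_u(x)=\int\Gamma_u(x,z)\,dz,\qquad T_u(x)=a_u\,p(x|u).$$

The images kept in a restart have intensity $B_u$. We would like them to have intensity $T_u$. By (A2) and (A3),

$$|T_u-B_u|\le CmhG,\qquad \mathbb E_uT_u\le\omega S,\quad\text{where }\omega=Ch^d.\tag{S.3}$$

Call $(x,u)$ *deficient* if $T_u(x)>2B_u(x)$. For a deficient pair,

$$T_u(x)\le2\big(T_u(x)-B_u(x)\big)\le CmhG(x).\tag{S.4}$$

Since $B_u\le S/2$, every pair with $T_u>S$ is deficient. Thus (S.3) and (S.4) give

$$\mathbb E_u\Xi_u\le\int CmhG\,\frac{\mathbb E_uT_u}{S}\,dx\le C\varepsilon mh^{d+1}.\tag{S.5}$$

By (S.2), $\log(1/\omega)\ge\frac15\log m$. Lemma 1 therefore applies once $c_1$ is small.

**2) Distant images are rarely needed.** Put $S_{u,\rho}(x)=\int_{|z-u|\le\rho h}\Lambda(x,z)\,dz$. We claim that, for each $x$ and $1\le\rho\le1/h$,

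$$\mathbb E_u\Big[T_u\,\mathbf 1\{T_u>2B_u,\ T_u>S_{u,\rho}\}\Big]\le CmhG\,\rho^{-d}.\tag{S.6}$$

Partition $V$ into at most $(2/(\rho h))^d$ cubes of side at most $\rho h$. Suppose that one cube $I$ contains a point $u$ at which the indicator is one. By (S.4),

$$\int_I\Lambda(x,z)\,dz\le S_{u,\rho}(x)<T_u(x)\le CmhG(x).$$

Also, $T_z(x)\le Ch^d\Lambda(x,z)$ for every $z$. Hence $I$ contributes at most $Ch^d\cdot mhG(x)$ to the left side of (S.6). Summing over the cubes proves the claim.

**3) An ideal selection.** We construct an intensity $\Gamma_u^*$ with $\int\Gamma_u^*\,dz=T_u$.

For a pair that is not deficient, set $\Gamma_u^*=(T_u/B_u)\Gamma_u$. This is at most $2\Gamma_u\le\Lambda$.

For a deficient pair, let $\rho=\rho(x,u)$ be the least number in $\{1,2,4,\dots\}$ such that $S_{u,\rho}\ge T_u$ or $\rho h\ge1$. Set

$$\Gamma_u^*(x,z)=\frac{T_u(x)}{S_{u,\rho}(x)}\,\Lambda(x,z)\,\mathbf 1\{|z-u|\le\rho h\}.$$

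We have $\Gamma_u^*\le\Lambda$ unless $T_u>S$, in which case $\Gamma_u^*=(T_u/S)\Lambda$. Consequently,

$$\max\{\Gamma_u^*,\Lambda\}=\Lambda_u.\tag{S.7}$$

We next bound $\int\varphi(\Gamma_u^*,\Gamma_u)\,dz$. For a pair that is not deficient, it equals $\varphi(T_u,B_u)$, which is at most $|T_u-B_u|$ by (S.1). For a deficient pair, it is at most

$$T_u\Big[\log2+(d+2)\log(1+\rho)+\log_+(T_u/S)\Big].$$

Now $\log(1+\rho)\le1+\sum_{i\ge0}\mathbf 1\{\rho>2^i\}$. The event $\rho>2^i$ implies both $2^ih<1$ and $S_{u,2^i}<T_u$. We can therefore apply (S.6) and sum a geometric series. The term $T_u\log_+(T_u/S)$ integrates to at most $\Xi_u$. Together with (S.3)–(S.5), this yields

$$\mathbb E_u\iint\varphi(\Gamma_u^*,\Gamma_u)\,dz\,dx\le C\varepsilon mh.\tag{S.8}$$

**4) Comparing the two experiments.** In both experiments, draw $u$ uniformly and then draw two independent Poisson processes, the kept and the discarded pairs. Their intensities are

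$$\mathbf P:\ \big(\Gamma_u,\ \Lambda-\Gamma_u\big),\qquad \mathbf Q:\ \big(\Gamma_u^*,\ (\Lambda-\Gamma_u^*)_+\big).$$

Let $D$ be their union. Let $Z$ record $u$, the kept subset, the chosen $m$-tuple and the learner's randomness. Call $(D,Z)$ good if the learner is run and its output is within $\varepsilon$ of $P_u$.

Under $\mathbf P$, this is exactly one restart of Algorithm 1. Under $\mathbf Q$, the kept images form a Poisson process with intensity $a_up(\cdot|u)$. There are at least $m$ of them with probability at least $0.99$, and given their number they are i.i.d. from $P_u$. Thus $\mathbf Q(\text{good})\ge0.89$.

By (S.7) and Lemma 1, $\mathrm{TV}(\mathbf P_D,\mathbf Q_D)\le1/50$.

It remains to bound the KL divergence of the discarded processes. Write

$$v=(\Lambda-\Gamma_u^*)_+,\qquad w=\Lambda-\Gamma_u,\qquad\Delta=|\Gamma_u^*-\Gamma_u|.$$

We have $w\ge\Gamma_u$ and $|v-w|\le\min\{\Delta,w\}$. Both inequalities in (S.1) then give

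$$\varphi(v,w)\le\min\{\Delta^2/\Gamma_u,\ \Delta\}\le4\varphi(\Gamma_u^*,\Gamma_u).$$

By (F2), (S.8) and (S.2),

$$\mathrm{KL}(\mathbf Q\|\mathbf P)\le C\varepsilon mh\le\tfrac1{200}\log(2q')$$

for small $c_1$. Lemma 2 shows that some restart is good with probability at least $0.7$.

**5) Selection.** Let $\bar P$ be the law of an image given that its label lies in $V$. Any two $P_z$ with $z\in V$ are within $ML/2=\varepsilon/8$ in TV. Each of them is therefore within $\varepsilon/8$ of $\bar P$.

With probability at least $0.99$, the second half contains $cmh^{-d}$ images from $\bar P$. By (S.2), rule (F1) with $\delta=0.01$ needs only

$$C\varepsilon^{-2}\log(2q')\le Cm^{2/3}h^{-d}\log m$$

images, which is fewer for large $m$. The selected output has error at most

$$3\cdot\frac{9\varepsilon}{8}+\frac\varepsilon2+\frac\varepsilon8=4\varepsilon$$

at every label in $V$. The total failure probability is at most $0.3+3\cdot0.01<1/3$. ∎

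## S.4 Proofs of Theorems 2 and 3

### S.4.1 A Common Construction

Let the labels be uniform, and let $y_0$ be the center of $[0,1]^d$. In this section, $L=256\varepsilon/M\le1$ and $V=\{y:|y-y_0|\le L/2\}$. Put

$$a(y)=32\varepsilon\,(1-2|y-y_0|/L)_+ .$$

This function is $M/4$-Lipschitz. For a secret $s\in\{0,1\}^U$, let $Q_s$ be uniform on $\{(i,s_i):i\le U\}$. We take $U$ sufficiently large after all other parameters are fixed. Define

$$P_y=a(y)Q_s+K_y+\big(1-a(y)-|K_y|\big)\delta_* .\tag{S.9}$$

The three components live on disjoint sets. The *key* $K_y$ is a measure of mass $|K_y|\le\varepsilon/4$. If the key has a Lipschitz envelope of total mass at most $M/4$, then (A2) holds. Indeed, the Lipschitz constant at the atom $*$ is at most the sum of all the others.

**The learner.** It estimates $a(y)$ by the observed frequency $\hat a$ of the first component. If the sample *unlocks* $s$, in a sense specified below, it returns $\hat aQ_s+(1-\hat a)\delta_*$. Otherwise it returns $\delta_*$.

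Outside $V$, its error is at most $\varepsilon/4$. Inside $V$, Chebyshev's inequality gives $|\hat a-a(y)|\le\varepsilon/2$ except with probability $128/(\varepsilon m)$. It is therefore an $(m,\varepsilon)$-learner if an i.i.d. sample at any $y\in V$ unlocks $s$ with probability at least $0.92$.

**Estimation without the key.** Let $s$ be uniform. Suppose that an estimator learns about $s$ only through at most $n$ samples from $Q_s$. Secrets at Hamming distance $r$ give target distributions at TV distance at least $32\varepsilon r/U$. Hence all secrets for which a given output is $4\varepsilon$-accurate lie in one Hamming ball of radius $U/4$. At least $U-n$ bits remain uniform, so the probability of an accurate output tends to zero as $U\to\infty$.

**The grid.** Given $\ell_0\le L/2$, choose $\ell\in[\ell_0,2\ell_0]$ so that $L/(2\ell)$ is an integer. Let $y_j$ range over $V\cap(y_0+\ell\mathbb Z^d)$, and define

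$$\psi_j(y)=\prod_{i=1}^d\big(1-|y^{(i)}-y_j^{(i)}|/\ell\big)_+ .$$

There are $J\le(2L/\ell)^d$ such functions. Each is $d/\ell$-Lipschitz and has integral at most $\ell^d$. Their sum is at most one, and

$$\sum_j|\psi_j(y)-\psi_j(y')|\le\frac{2d}{\ell}|y-y'|.\tag{S.10}$$

On $V$ their sum equals one, and some $\psi_j(y)$ is at least $2^{-d}$. All our choices satisfy $\ell\ge c/(Mm)$, so $J\le Cm^d$.

### S.4.2 Proof of Theorem 2(i)

We use Shamir's secret sharing [17]. Put

$$k=\lceil(d+1)\log_2m\rceil,\qquad\eta=2^{d+1}k/m\le\varepsilon/4 .$$

Identify $s$ with an element of the field $\mathbb F$ of size $2^U$. For each $j$, take a polynomial $\Pi_j$ of degree less than $k$ with $\Pi_j(0)=s$. Set

$$K_y=\eta\sum_j\psi_j(y)\,\mathrm{Unif}\{(j,\alpha,\Pi_j(\alpha)):\alpha\in\mathbb F\setminus\{0\}\}.$$

The class consists of all distributions (S.9) obtained in this way.

A sample unlocks $s$ if it contains $k$ distinct evaluations with the same index $j$. For $y\in V$, some index occurs at least $2k$ times in expectation among $m$ images. By (F3), unlocking fails with probability at most $e^{-k/4}$, plus a collision probability that vanishes as $U\to\infty$. This verifies (A1), with a learner that does not depend on the secret.

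The key has an envelope of mass at most $Jd\eta/\ell$. This is at most $M/4$ if

$$\ell_0=\big(2^{d+2}d\,\eta L^d/M\big)^{1/(d+1)}\asymp\frac{t_*}{Mm}.$$

For large $m$ we have $\ell_0\le L/2$.

Now draw $s$ uniformly, and draw the polynomials independently and uniformly subject to $\Pi_j(0)=s$. If $n\le cm\ell^{-d}$, each index occurs at most $n\eta\ell^d\le k/6$ times in expectation. By (F3), all indices occur fewer than $k$ times, except with probability $J2^{-k}\le C/m$.

This event depends only on the indices. On it, the observed values at distinct evaluation points are uniform and independent of $s$. Section S.4.1 shows that the average success probability is below $2/3$. Since $m\ell^{-d}\asymp m(Mm/t_*)^d$, the result follows. ∎

### S.4.3 Proof of Theorem 3

Use the same construction with $\ell_0=8d\eta/M\asymp(\log m)/(Mm)$. By (S.10),

$$\|K_y-K_{y'}\|_1\le(M/4)|y-y'|.$$

Hence $\|P_y-P_{y'}\|_1\le M|y-y'|$. The rest of the argument is unchanged, and $m\ell^{-d}\asymp m(Mm/\log m)^d$. ∎

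### S.4.4 Proof of Theorem 2(ii)

Here each image in the key has a hidden signature that only the learner can read.

**The instance.** Put $\pi=2^{-d}/24$ and $R=\lceil C_2q\rceil$, where $C_2$ is a large constant. Choose an integer $k\asymp\log(2q)$ with $k\ge20$ and $2^k\ge100qR$. Choose a rational $\eta$ between $2^{d+4}k/(\varepsilon m)$ and twice this value. Since $\log(2q)\le t_*$, we have $\eta<1$ for large $m$.

Let $\mu=\mathrm{Bernoulli}(\pi)^{\otimes R}$. Let $\mu_i$ be $\mu$ conditioned on coordinate $i$ being one. Give the grid points independent uniform *types* $\tau_j\in\{1,\dots,R\}$. Define laws on signatures by

$$\nu=(1-\eta)\delta_0+\eta\mu,\qquad\nu_y=\nu+\eta\sum_j\psi_j(y)(\mu_{\tau_j}-\mu).$$

Take a large finite set $\Omega$. Assign signatures $\sigma(x)\in\{0,1\}^R$ to its points uniformly at random, subject to their frequencies being exactly $\nu$. This is possible for arbitrarily large $|\Omega|$, because $\nu$ is rational.

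The key $K_y$ has mass $\varepsilon/4$. To sample from it, draw a signature from $\nu_y$ and then a uniform point of $\Omega$ with that signature.

Since $|\mu_i-\mu|\le\mu/\pi$ pointwise, (S.10) gives an envelope of mass at most $(\varepsilon/4)\,2d\eta/(\pi\ell)$. Thus (A2) holds with

$$\ell_0=\frac{2d\varepsilon\eta}{\pi M}\asymp\frac{\log(2q)}{Mm}.$$

Again $\ell_0\le L/2$ for large $m$.

**The learner.** The class is $\{P_y:y\in[0,1]^d\}$, and its learner knows $s$ and $\sigma$. Let $I$ be the set of distinct points of $\Omega$ in its input, and put $r=|I|$. The input unlocks $s$ if

$$r\ge\varepsilon m/8\quad\text{and}\quad\max_i\sum_{x\in I}\sigma_i(x)\ge2^{-d-1}\eta r .\tag{S.11}$$

When the first condition holds, the threshold in the second is at least $k$.

For $y\in V$, some coordinate equals one with $\nu_y$-probability at least $2^{-d}\eta$. By (F3), an i.i.d. sample fails (S.11) with probability at most $e^{-\varepsilon m/32}+e^{-k/4}$, plus a collision probability that vanishes as $|\Omega|\to\infty$. This verifies (A1).

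**A dummy run.** Fix a $q$-call method and let $n\le cm\ell^{-d}$. Run the method with a dummy learner that always returns $\delta_*$. The real run agrees with this run unless one of the dummy run's queries satisfies (S.11).

The dummy queries depend only on the visible data and the method's randomness. Together with the data, they involve at most $n+qm$ points. As $|\Omega|\to\infty$, their joint law with the types and relevant signatures converges in TV to the following experiment:

- The observed points of $\Omega$ are distinct, and their names carry no information about types or signatures.
- Given the types and labels, a point observed at label $y$ has an independent signature with law $\nu_y$.
- Every other queried point has an independent signature with law $\nu$.

This follows from the symmetry of the assignment and the convergence of sampling without replacement to sampling with replacement. Take $|\Omega|$ so large that the error is at most $0.01$, and work in this experiment.

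**Each query is unlikely to unlock.** The support of any $\psi_j$ contains at most $n(\varepsilon/4)(2\ell)^d$ labels of observed key points in expectation. For small $c$, (F3) shows that all these counts are at most $\pi\varepsilon m/24$, except with probability

$$J\,2^{-\pi\varepsilon m/24}\le0.01 .$$

Condition on visible data with this property and on the method's randomness. Fix a query with $r\ge\varepsilon m/8$. Put

$$w_j=\frac1r\sum_{x\in I}\psi_j(y_x),$$

where $y_x$ is the observed label of $x$, and unobserved points contribute zero. Then $w_j\le\pi/3$ and $\sum_jw_j\le1$. The types are still independent and uniform. By (F3),

$$\Pr\Big(\max_i\sum_{j:\tau_j=i}w_j\ge\pi\Big)\le R\left(\frac e{R\pi}\right)^3 .$$

Fix types outside this event. We have

$$\nu_y(\sigma_i=1)\le\eta\Big(\pi+\sum_{j:\tau_j=i}\psi_j(y)\Big),\qquad\nu(\sigma_i=1)=\eta\pi .$$

Each sum in (S.11) therefore has mean at most $2\pi\eta r$. The threshold equals $12\pi\eta r$ and is at least $k$. By (F3), each sum reaches it with probability at most $2^{-k}$.

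A union bound over all queries gives an unlocking probability of at most

$$q\left(\frac{e^3}{R^2\pi^3}+R\,2^{-k}\right)\le0.02$$

for large $C_2$. The dummy run learns about $s$ only through its samples from $Q_s$. By Section S.4.1, it is accurate with probability at most $0.01$ for large $U$.

The real method thus succeeds with probability at most $0.05$ on average over instances. It must fail on some instance, and $m\ell^{-d}\asymp m(Mm/\log(2q))^d$. ∎

Corollary 1 follows from Theorem 1 and the two parts of Theorem 2, because $(Mm/t_*)^d=(M/\varepsilon)^d(\varepsilon m/\log m)^{d/(d+1)}$.

## S.5 Proof of Theorem 4

**Upper bound.** Choose a cube $V$ of constant side, containing $y_0$, on which the $P_y$ have TV diameter at most $\varepsilon/8$. Rescale it to the unit cube, which does not increase Hölder norms. As in Section S.3, obtain a Poisson process with intensity $\Lambda=Nf(z)p(x|z)$, where $N\asymp n$.

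Put $T_u=2m\,p(x|u)$ and $\omega=2bm/N$. Then $\mathbb E_uT_u\le\omega S$. Write $p^*(x)=\sup_zp(x|z)$ and $\bar p(x)=\int p(x|z)\,dz$.

On a cube of side $r\le1$ containing a maximizer, $p(x|\cdot)$ is within $Cg(x)r^\beta$ of a Taylor polynomial. Equivalence of norms on polynomials gives $p^*\le C(r^{-d}\bar p+gr^\beta)$. Taking $r=(\bar p/g)^{1/(\beta+d)}\le1$, we obtain

$$p^*\le Cg^{d/(\beta+d)}\,\bar p^{\,\beta/(\beta+d)} .$$

If $T_u(x)>S(x)$ for some $u$, then $\bar p(x)<\omega p^*(x)$. The last display then gives $p^*(x)\le Cg(x)\omega^{\beta/d}$. Hence

$$\mathbb E_u\Xi_u\le CmM\omega^{1+\beta/d}.$$

Lemma 1 applies when $\omega=c(\log m/m)^{d/(\beta+d)}$ with $c$ small. This corresponds to $n\asymp m(m/\log m)^{d/(\beta+d)}$.

Run the learner on every ordered $m$-tuple of distinct data points. Under $\mathrm{Poi}(\Lambda_u)$, the images contain a Poisson subprocess with intensity $2m\,p(\cdot|u)$. With probability at least $0.89$, some output is therefore within $9\varepsilon/8$ of $\bar P$. By Lemma 1, the same event has probability at least $0.87$ for the actual process.

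There are at most $n^m$ outputs. Selection needs $O(\varepsilon^{-2}m\log n)=o(n)$ further images from $\bar P$, and it gives error at most $4\varepsilon$ as before.

**Lower bound.** Repeat Section S.4.2 with $V=[0,1]^d$ and $a(y)\equiv32\varepsilon$. Replace the one-dimensional hat by a nonnegative smooth function supported in $[-1,1]$ whose integer translates sum to one.

The Hölder norms of the key probabilities sum to at most $C\eta\ell^{-\beta-d}$. This is at most $1/2$ for a suitable $\ell\asymp(\log m/m)^{1/(\beta+d)}$. The constant parts of (S.9) contribute one, and the varying part at $*$ contributes at most another $1/2$. The envelope thus has mass at most $2\le M$.

We still have $J\le Cm^d$. The same argument rules out $n\le cm\ell^{-d}$. ∎

## S.6 Proof of Theorem 5

One-way functions imply pseudorandom functions $F_s:\{0,1\}^\lambda\to\{0,1\}^\lambda$ with keys $s\in\{0,1\}^\lambda$ [18], [19]. No polynomial-time oracle algorithm distinguishes $F_s$, for uniform $s$, from a random function with nonnegligible advantage. Their use against distribution learners goes back to [20].

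Take $\lambda=\lceil m^{\gamma/(2d)}\rceil$. In (S.9), let $Q_s$ be uniform on the graph of $F_s$. For each grid point, choose $v_j\in\mathbb F_2^{4\lambda}$ whose first $\lambda$ bits are $s$. Let $\chi_j\in\{0,1\}^d$ record the parities of its grid coordinates. Put $\eta=2^{d+4}\lambda/m$ and

$$K_y=\eta\sum_j\psi_j(y)\,\mathrm{Unif}\{(\chi_j,\alpha,\langle\alpha,v_j\rangle):\alpha\in\mathbb F_2^{4\lambda}\}.$$

Let $\mathcal P_m$ contain all resulting distributions.

The key space has $2^{d+1+4\lambda}$ points. By (S.10), the mass of each is Lipschitz with constant at most $2^{-4\lambda}\,2d\eta/\ell$. Thus (A2) holds for a suitable $\ell\asymp\lambda/(Mm)$.

**The learner.** At any label, at most one nonzero $\psi_j$ has a given parity vector. The key images with that parity vector are therefore linear equations for a single $v_j$.

For $y\in V$, some parity vector occurs at least $16\lambda$ times in expectation. With probability $1-o(1)$, it gives at least $8\lambda$ equations, and these have full rank. Gaussian elimination recovers $s$. The learner outputs a circuit for $\hat aQ_s+(1-\hat a)\delta_*$, with rounding error at most $\varepsilon/4$. This proves (i).

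**Hardness.** Choose $s$ and the remaining bits of all $v_j$ independently and uniformly. For large $m$, the sample size $n\le m^{d+1-\gamma}$ satisfies $n\eta\ell^d\le\lambda/3$. By (F3), every $j$ contributes at most $2\lambda$ equations, except with probability $J2^{-2\lambda}$.

The restrictions of these equations to the last $3\lambda$ coordinates are linearly independent for every $j$, except with probability $J2^{-\lambda}$. In that case, all right-hand sides are independent uniform bits, whatever $s$ is. The data can therefore be simulated in polynomial time, up to TV error $o(1)$, using only oracle access to $F_s$.

Suppose that an algorithm contradicts (ii). Given an oracle $F$, simulate the data, run the algorithm, and draw one sample from its output circuit. Accept if this sample has the form $(i,F(i))$, where $i$ was not queried during the simulation.

For $F=F_s$, the acceptance probability is at least

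$$\big(\tfrac23-o(1)\big)\big(32\varepsilon(1-n2^{-\lambda})-4\varepsilon\big)\ge18\varepsilon$$

for large $m$. For a random function, it is at most $2^{-\lambda}$. Since $m$ is polynomial in $\lambda$, this contradicts pseudorandomness. ∎
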